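\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\anc}[1]{{#1^{\uparrow}}}
\newcommand{\sanc}[1]{{#1^{\upuparrows}}}
\newcommand{\des}[1]{{#1^{\downarrow}}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cost}{\mathcal{J}}
\newcommand{\FF}{\mathbb{F}_2}

\title{Optimal Control for Finite Systems on Graphs:\\ The Size of Approximate Sufficient Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a broad class of decentralized LQG systems on multitrees, each controller can replace its growing history by a finite-dimensional estimate. We ask how much of this survives without the LQG assumptions. We consider time-varying systems with finite alphabets on an arbitrary directed acyclic graph, with independent noises and local costs whose total lies in $[0,1]$. For every node, we determine how large a summary of the past is needed, in the worst case, to stay within $\varepsilon$ of the optimal cost. If the node or one of its descendants has a co-parent, it may need essentially its whole history. Otherwise, the number of values needed is a $g$-fold iterated exponential of $\Theta(\varepsilon^{-(d-1)/2})$, uniformly in the horizon. Here $g$ is the length of the longest path leaving the node, and $d\ge2$ bounds the number of states when the summary is formed. Thus summaries of bounded size exist at all nodes exactly on \emph{forests}.

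We then require the summaries to be updated recursively over a horizon $T$. For fixed accuracy and sufficiently large fixed alphabets, the worst-case memory is $O(\log T)$ bits exactly on graphs without edges, $T^{1-\Omega(1)}$ exactly on forests of height at most one, and $o(T)$ exactly on forests. In particular, three controllers with nested information can need $T^{1-o(1)}$ bits. The bounds separate every height from the next, but do not give the exact rate at each height.
\end{abstract}

\section{Introduction}\label{sec:intro}

A controller in a network receives new data at every step, so a strategy that consults all of it becomes harder to implement as time passes. In centralized problems the remedy is a sufficient statistic: the Kalman estimate for an LQG system, or the posterior distribution for a finite one. Much of decentralized control theory is a search for information structures that admit a similar remedy.

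Nayyar and Lessard~\cite{NL} found a large family of such structures. In their model, one directed acyclic graph (DAG) specifies both which subsystems influence each other and which controllers share data. For LQG systems on a \emph{multitree}, with compatible noise and cost, each controller needs only conditional means computed by itself and its ancestors. Their paper closes by asking which features of a problem are responsible for simple controllers. We keep the graph model, replace the LQG subsystems by arbitrary finite ones, and ask two questions.
\begin{enumerate}
\item[Q1] On which graphs can the past be summarized in a bounded amount of space at a small loss, and how much space does each controller need?
\item[Q2] How much memory is needed if the summary must be maintained recursively?
\end{enumerate}
Since one real number can encode any history, a negative answer requires a measure of size. We count values or bits, and we allow a loss of $\varepsilon$.

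All our results are worst-case statements about finite-horizon, time-varying systems with independent noises and local costs of total at most one. Figure~\ref{fig:intro} shows the two phenomena that arise. Both graphs are multitrees.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=latex,every node/.style={circle,draw,fill=black!6}]
\node (a) at (0,0) {1}; \node (b) at (1.5,0) {2}; \node (c) at (3,0) {3};
\draw[->] (a)--(b); \draw[->] (b)--(c);
\node (d) at (6,0.4) {1}; \node (e) at (8.4,0.4) {2}; \node (f) at (7.2,-0.4) {3};
\draw[->] (d)--(f); \draw[->] (e)--(f);
\end{tikzpicture}
\caption{A chain (left) and a graph in which nodes 1 and 2 are co-parents (right).}
\label{fig:intro}
\end{figure}

On the right, nodes 1 and 2 are \emph{co-parents}: neither observes the other, and they have a common descendant. The LQG argument discards a co-parent because its conditional mean is zero. We show that in general a co-parent can force a controller to retain all but one bit of its history, even when the plant has only sixteen states at that moment.

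On the left, summaries of bounded size exist, but every generation costs one more exponential. At accuracy $\varepsilon$, the number of bits needed is logarithmic in $1/\varepsilon$ at node 3, polynomial at node 2, and exponential in a power of $1/\varepsilon$ at node 1. Theorem~\ref{thm:agg} answers Q1 for every node of every DAG, with the exact height of this tower and the exact exponent at its top.

Theorem~\ref{thm:rec} addresses Q2. Memory sublinear in the horizon is always enough exactly on forests, and the worst-case growth rate increases strictly with the height of the forest. On the three-node chain, for sufficiently large fixed alphabets, it is already $T^{1-o(1)}$. Nested information alone therefore does not give a useful recursive statistic.

\subsection{Prior work}

Related results fall into three groups.
\begin{enumerate}
\item \emph{Linear systems.} Finite-dimensional optimal controllers are known for state feedback on general DAGs~\cite{SP}, and for output feedback with two players~\cite{LN}, on chains~\cite{TP} and on multitrees~\cite{NL}. Later work covers further partially nested LQG problems~\cite{YZ} and a broadcast structure with non-Gaussian noise~\cite{AM}. Outside the partially nested class, the best linear controller can be infinite-dimensional~\cite{WR}.

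\item \emph{Statistics for finite systems.} The common information approach~\cite{NMT} yields statistics on a fixed domain when private information is bounded. Dynamic programs are also known for broadcast graphs with state feedback~\cite{WL} and for two agents with nested information~\cite{DVM}. Approximate versions bound the loss caused by a given compression~\cite{KS}, or obtain short memory from observability and sharing assumptions~\cite{LZ}. For one controller and a fixed time-invariant plant, finite memory is nearly optimal in the long run~\cite{CSZ}. These are sufficient conditions. We determine which graphs admit bounded statistics and prove matching lower bounds on their size.

\item \emph{Obstructions.} General finite teams are NEXP-hard to solve~\cite{BGIZ}. Closer to our work is the theory of games that must be won with certainty. There, nested information leads to iterated powerset constructions, and incomparable information leads to undecidability~\cite{PR79,PR90,FS}. Those towers grow with the size of the game. Ours grow with $1/\varepsilon$ for fixed alphabets, so they need tests that detect an error with probability far larger than that of any single history. In economics, scoring rules are used to distinguish hierarchies of beliefs~\cite{DFM}, and information structures are known not to be totally bounded in the metric induced by zero-sum games~\cite{GPR}. Our result on co-parents is a dynamic, cooperative relative of the latter fact.
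\end{enumerate}

The proofs borrow several tools. The upper bound combines cost-to-go vectors~\cite{SS}, iterated powersets, and the approximation of convex sets~\cite{Br,BI,Du}. Replacing continuation strategies by finitely many representatives also appears in~\cite{CSZ}. The lower bounds use the quadratic scoring rule~\cite{Brier} (in the spirit of rational proofs~\cite{AzM}), fingerprinting by codes~\cite{KN}, self-correction of linear functions~\cite{BLR}, and amplification by AND--OR formulas~\cite{Am,BV}.

\subsection{Organization}

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} states the results and applies them to several graphs. Sections~\ref{sec:tools} and~\ref{sec:proof} contain the proofs, Section~\ref{sec:state} adapts them to state feedback, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

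We write $[m]=\{1,\dots,m\}$ and $y_{r:t}=(y_r,\dots,y_t)$. A set of nodes used as a superscript selects the corresponding components. The simplex of probability vectors on $[d]$ is $\Delta_d$, and $\|\cdot\|$ is the Euclidean norm. The $k$-fold iterates of the natural exponential and logarithm are $\exp^{(k)}$ and $\log^{(k)}$. For $k=0$, both are the identity.

\subsection{Graphs}

Let $G$ be a DAG with nodes $1,\dots,n$. Write $i\to j$ if there is a directed path, possibly of length zero, from $i$ to $j$. Two nodes are \emph{comparable} if $i\to j$ or $j\to i$. Following~\cite{NL}, the ancestors, strict ancestors and descendants of $j$ are
\[
\anc j=\{i:i\to j\},\qquad \sanc j=\anc j\setminus\{j\},\qquad \des j=\{k:j\to k\}.
\]
A \emph{child} of $j$ is a strict descendant $k$ with no node strictly between $j$ and $k$. The \emph{generation} $g(j)$ is the length of a longest path starting at $j$. A \emph{leaf} is a node of generation zero, and the \emph{height} of $G$ is $\max_j g(j)$.

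\begin{defn}
Two nodes are \textbf{co-parents} if they are incomparable and have a common descendant. A node $j$ is \textbf{tame} if no node in $\des j$ has a co-parent, and \textbf{wild} otherwise. The graph is a \textbf{forest} if all nodes are tame, that is, if every set $\anc j$ is totally ordered.
\end{defn}

\begin{lem}\label{lem:graph}
Leaves, and descendants of tame nodes, are tame. If $k$ is a child of a tame node $j$, then $\sanc k=\anc j$. If $j$ is wild, then either $j$ has a co-parent, or two strict descendants of $j$ are co-parents of each other.
\end{lem}

\begin{proof}
The first claim is immediate. For the second, any $i\in\sanc k$ shares the descendant $k$ with $j$, so it is comparable with $j$. It cannot lie strictly between $j$ and $k$, so $i\in\anc j$. For the third, suppose $j$ has no co-parent and $a\in\des j$ has a co-parent $b$. Then $a\ne j$. Node $b$ shares a descendant with $j$ and is therefore comparable with $j$. Since $b\to j$ would give $b\to a$, it is a strict descendant of $j$.
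\end{proof}

\subsection{System model}

A \emph{system on $G$} has a horizon $T$. At time $t$, node $j$ has a state $x^j_t$, an action $u^j_t$ and an observation $y^j_t$. They take values in nonempty finite sets $X^j_t,U^j_t,Y^j_t$, called the \emph{alphabets}. Let $X_t=\prod_jX^j_t$. The initial state is fixed. Given the past and the current actions, the pairs $(x^j_{t+1},y^j_t)$ are independent across nodes, with distributions
\begin{equation}\label{eq:dyn}
p^j_t\bigl(x^j_{t+1},y^j_t\mid x^{\anc j}_t,u^{\anc j}_t\bigr).
\end{equation}
A strategy profile $f$ selects $u^j_t=f^j_t(y^{\anc j}_{0:t-1})$. The past actions of ancestors are functions of the same data, so we do not list them. The cost is
\begin{equation}\label{eq:cost}
\cost(f)=\ee^f\sum_j\Bigl(\sum_{t<T}c^j_t\bigl(x^{\anc j}_t,u^{\anc j}_t\bigr)+c^j_T\bigl(x^{\anc j}_T\bigr)\Bigr),
\qquad c^j_t\ge0,\qquad \sum_{j,t}\max c^j_t\le1.
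\end{equation}
This normalization covers both terminal costs and time averages. As in~\cite{NL}, two nodes appear in the same cost term only if they have a common descendant. Let $\cost^*=\min_f\cost(f)$. A profile is \emph{$\varepsilon$-optimal} if $\cost(f)\le\cost^*+\varepsilon$.

\subsection{Statistics and memory}

In both definitions below, a controller may use the statistics of its ancestors, as it does in the LQG theorem.

\begin{defn}\label{def:stat}
\textbf{Statistics at time $t$} are functions $z^j=\zeta^j(y^{\anc j}_{0:t-1})$, one for each node. The number of values of $z^j$ is denoted by $N_j$. A profile \textbf{uses} the statistics if, for all $j$ and $r\ge t$, the action $u^j_r$ is a function of $z^{\anc j}$ and $y^{\anc j}_{t:r-1}$. The statistics are \textbf{$\varepsilon$-sufficient} if some $\varepsilon$-optimal profile uses them.
\end{defn}

\begin{defn}\label{def:rec}
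A \textbf{$b$-bit controller} has memories $z^j_t\in\{0,1\}^b$, with fixed initial values, and obeys
\[
u^j_t=\pi^j_t\bigl(z^{\anc j}_t\bigr),\qquad z^j_{t+1}=F^j_t\bigl(z^{\anc j}_t,y^{\anc j}_t\bigr)
\]
for arbitrary maps $\pi^j_t$ and $F^j_t$. Let $M_G(T,q,\varepsilon)$ be the least $b$ such that every system on $G$ with horizon at most $T$ and alphabets of size at most $q$ has an $\varepsilon$-optimal $b$-bit controller.
\end{defn}

A $b$-bit controller uses statistics with $N_j\le2^b$ at every time. Randomization, even if shared, changes neither definition, because a best value of the random seed can be built into the maps.

\section{Main results and examples}\label{sec:main}

\begin{problem}
For the model \eqref{eq:dyn}--\eqref{eq:cost} on a given DAG, determine the worst-case size of $\varepsilon$-sufficient statistics at each node, and the growth of $M_G(T,q,\varepsilon)$ with $T$.
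\end{problem}

Our first result settles the first part.

\begin{thm}[Aggregation result]\label{thm:agg}
Let $G$ be a DAG and $d\ge2$. There are positive constants $c,C,q,\varepsilon_0$, depending only on $G$ and $d$, such that the following hold.
\begin{enumerate}
\item[(a)] For every system on $G$, every $t$ with $|X_t|\le d$ and every $\varepsilon\in(0,1)$, there are $\varepsilon$-sufficient statistics at time $t$ such that, simultaneously at all tame nodes,
\[
N_j\le\exp^{(g(j))}\bigl(C\varepsilon^{-(d-1)/2}\bigr).
\]
\item[(b)] For every node $j$ and every $\varepsilon\in(0,\varepsilon_0)$, there are a system with alphabets of size at most $q$ and a time $t$ with $|X_t|=d$ at which all $\varepsilon$-sufficient statistics have
\[
N_j\ge\exp^{(g(j))}\bigl(c\,\varepsilon^{-(d-1)/2}\bigr).
\]
\item[(c)] For every wild node $j$ and every $t\ge2$, there is a system with alphabets of size at most $32$ and $|X_t|=16$ with the following property. Node $j$ has observed $t-1$ bits by time $t$, and all $\frac1{100}$-sufficient statistics at time $t$ have $N_j>2^{t-2}$.
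\end{enumerate}
\end{thm}

The bound in (a) does not depend on the horizon or on the action and observation alphabets. The bounds in (b) and (c) hold even if all other nodes keep their entire histories. Our second result concerns recursive updating.

\begin{thm}[Recursion result]\label{thm:rec}
Fix a DAG $G$ of height $h$ and $\varepsilon\in(0,1)$. Write $M=M_G(T,q,\varepsilon)$, and let $T\to\infty$ with $q\ge2$ fixed.
\begin{enumerate}
\item[(a)] If $G$ is a forest, then with $d=q^n$,
\[
M=O(\log T)\quad\text{if }h=0,\qquad
M=O\Bigl(\frac{T}{(\log^{(h-1)}T)^{1/d}}\Bigr)\quad\text{if }h\ge1.
\]
\item[(b)] For every $\gamma>0$ there is $q_0$ such that, for $q\ge q_0$ and all large $T$,
\[
M\ge(\log T)^{1/\gamma}\quad\text{if }h=1,\qquad
M\ge\frac{T}{\exp\bigl((\log^{(h-1)}T)^{\gamma}\bigr)}\quad\text{if }h\ge2.
\]
\item[(c)] If $G$ is not a forest, then $M=\Theta(T)$ for all sufficiently large $q$.
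\end{enumerate}
\end{thm}

Take $\gamma=1/2$ and note that $\exp\bigl((\log^{(k)}T)^{1/2}\bigr)=(\log^{(k-1)}T)^{o(1)}$ for $k\ge1$. The lower bound at each height then exceeds the upper bound at the previous height, which gives a strict hierarchy.

\begin{cor}\label{cor:main}
Fix $\varepsilon\in(0,1)$ and an integer $k\ge1$. Each property on the left holds for every $q$ if and only if $G$ satisfies the condition on the right.
\begin{center}
\begin{tabular}{|l|l|}
\hline
$M=O(\log T)$ & $G$ has no edges\\
$M=O\bigl(T/(\log^{(k-1)}T)^{c}\bigr)$ for some $c>0$ & $G$ is a forest of height at most $k$\\
$M=o(T)$ & $G$ is a forest\\
\hline
\end{tabular}
\end{center}
\end{cor}

\begin{rem}
Theorem~\ref{thm:agg} also restricts exact statistics that tolerate rounding. Fix sufficiently large alphabets. Suppose $z^j$ lies in a fixed metric space, and that moving it by at most $\eta$ raises the cost by at most $\omega(\eta)$, uniformly over systems. Rounding to an $\eta$-net then gives $\omega(\eta)$-sufficient statistics. If $\omega(\eta)\to0$, no compact space can serve at a wild node. If $\omega(\eta)=O(\eta^\alpha)$ for some $\alpha>0$, no bounded subset of a Euclidean space can serve at any node other than a leaf.
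\end{rem}

\begin{ex}[One controller]
Here $\Theta(\varepsilon^{-(d-1)/2})$ values are needed, and $O(\log T)$ bits suffice recursively. This is the familiar behavior of a quantized posterior distribution.
\end{ex}

\begin{ex}[Broadcast-out]
Let a hub have edges to one or more leaves. The hub needs $\Theta(\varepsilon^{-(d-1)/2})$ \emph{bits}. Rounding a finite-dimensional estimate would use only $O(\log(1/\varepsilon))$ bits.
\end{ex}

\begin{ex}[Chains]
On $1\to2\to\dots\to n$, node $j$ needs $\exp^{(n-j)}(\Theta(\varepsilon^{-(d-1)/2}))$ values. For $n\ge3$ and large fixed $q$, there are systems in which every controller with fewer than $T/\exp(\sqrt{\log T})$ bits loses more than $0.99$. For chains, the proof of the upper bounds does not use the triangular form of \eqref{eq:dyn}. Those bounds therefore hold for any finite plant with nested observations, including plants that permit signaling.
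\end{ex}

\begin{ex}[Broadcast-in]
Let two or more nodes have edges to a hub. All of them are wild, although their observations are independent, and $M=\Theta(T)$ for large $q$.
\end{ex}

\begin{ex}[The five-node graph of~\cite{NL}]
Let the edges be $(1,3)$, $(2,3)$, $(2,4)$ and $(3,5)$. Nodes 1 and 2 are wild. In addition to their statistics, node 3 needs $\Theta(\varepsilon^{-(d-1)/2})$ bits, and nodes 4 and 5 need $\Theta(\log(1/\varepsilon))$ bits.
\end{ex}

\section{Proof preliminaries}\label{sec:tools}

\subsection{Proof outline}

\paragraph{Step 1: upper bound.} A leaf is affected by the future strategies of its ancestors only through the set of cost vectors that it can attain against them. Its parent is affected only through the collection of such sets that it can offer, and so on. We classify strategies in this way from the leaves upward, and then choose representatives from the top downward.

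\paragraph{Step 2: lower bounds.} A node sees a random string and must later repeat it. The plant has too few states to store the string, so other controllers help it check the answer. On a path, each descendant chooses a secret coordinate that fingerprints the choice of the node above it. The last fingerprint is short enough to be stored in the \emph{distribution} of a $d$-valued state. With co-parents, four parity checks suffice.

\paragraph{Step 3: recursion.} Applying Step 1 at several times gives the upper bounds on $M$. Repeating the systems of Step 2 turns a small loss into a constant one.

\subsection{Approximation of convex sets}

\begin{lem}[\cite{Br,BI,Du}]\label{lem:convex}
For $d\ge2$ there is $C_d\ge1$ such that, for $\delta\in(0,1)$ and $P=C_d\delta^{-(d-1)/2}$:
\begin{enumerate}
\item[(i)] The nonempty finite sets $K\subseteq[0,1]^d$ can be divided into at most $e^P$ classes so that, for each $\beta\in\Delta_d$, the quantity $\min_{v\in K}\beta\cdot v$ varies by at most $\delta$ within a class.
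\item[(ii)] Each such $K$ has a subset $K'$ of at most $P$ points with $\min_{v\in K'}\beta\cdot v\le\min_{v\in K}\beta\cdot v+\delta$ for all $\beta\in\Delta_d$.
\end{enumerate}
\end{lem}

Both parts are applied to the convex hull of $K$. Part (i) follows from Bronshtein's theorem that the compact convex subsets of a ball in $\mathbb R^d$ have a Hausdorff $\delta$-net of size $\exp(O(\delta^{-(d-1)/2}))$. Part (ii) follows from the theorem that each such set contains a polytope with $O(\delta^{-(d-1)/2})$ vertices within Hausdorff distance $\delta$. By Carath\'eodory's theorem, each vertex may be replaced by $d+1$ points of $K$.

\subsection{A rigid parity test}

On $\FF^L$, let $S(v_1,\dots,v_L)=(0,v_1,\dots,v_{L-1})$ and $e=(1,0,\dots,0)$.

\begin{lem}\label{lem:rigid}
Let $A,B$ be independent and uniform on $\FF^L$. Fix $Z,Z'\in\FF^L$ and maps $\alpha,\beta:\FF^L\to\FF^L$. Suppose that with probability at least $39/40$, all four equations
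\begin{equation}\label{eq:four}
\begin{aligned}
\alpha(A)\cdot\beta(B)&=A\cdot B, & (S\alpha(A))\cdot\beta(B)&=(SA)\cdot B,\\
e\cdot\beta(B)&=e\cdot B, & Z'\cdot\beta(B)&=Z\cdot B
\end{aligned}
\end{equation}
hold. Then $Z'=Z$, and $\alpha(v)=v$ for more than half of all $v$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

\subsection{Amplification}

Call a system a \emph{test} if its only cost is a $\{0,1\}$-valued function of the terminal state of one node, and $\cost^*\le1/2$.

\begin{lem}\label{lem:amp}
Fix an integer $r\ge1$ and $\varepsilon\in(0,1)$. Consider a test with horizon $T_0$ and alphabets of size at most $q_1$, in which every $b$-bit controller has cost at least $\cost^*+a$, where $a>0$. Then there is a system on the same graph with no $\varepsilon$-optimal $b$-bit controller and with horizon at most $(T_0+1)\exp(C'a^{-1/r})$. The constant $C'$ depends only on $r$ and $\varepsilon$. The alphabet sizes are bounded in terms of $q_1$, $r$ and $\varepsilon$.
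\end{lem}

\begin{proof}
See Appendix~\ref{app:amp}.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\subsection{Tame nodes: proof of Theorem~\ref{thm:agg}(a)}\label{sec:upper}

Fix $t$. A \emph{continuation} for node $j$ is a rule that specifies $u^j_r$, for each $r\ge t$, as a function of $y^{\anc j}_{t:r-1}$. Let $\Sigma^j$ be the finite set of continuations. Substituting the history $y^{\anc j}_{0:t-1}$ into a profile $f$ produces a random continuation $s^j\in\Sigma^j$. Node $j$ knows $s^{\anc j}$ at time $t$.

\begin{lem}\label{lem:agg}
Let $|X_t|\le d$ and $\delta\in(0,1)$. For every profile $f$ there is a profile $f'$ that agrees with $f$ before time $t$, satisfies $\cost(f')\le\cost(f)+2n\delta$, and uses statistics at time $t$ with the following property. At each tame node, $z^j$ is a function of $s^{\anc j}$, and $N_j\le\exp^{(g(j))}(C_1\delta^{-(d-1)/2})$, where $C_1$ depends only on $G$ and $d$.
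\end{lem}

\begin{proof}
Reassign the cost terms of each node to one leaf among its descendants. For a leaf $k$, let $R^k(x,s)\in[0,1]$ be its expected cost from time $t$ onward when $x_t=x$ and the nodes of $\anc k$ follow $s\in\Sigma^{\anc k}$. By \eqref{eq:dyn}, no other continuation affects this cost. For $s\in\Sigma^{\sanc k}$, put
\[
K^k(s)=\{R^k(\cdot,s,\sigma):\sigma\in\Sigma^k\},\qquad
\varphi^k_s(\beta)=\min_{v\in K^k(s)}\beta\cdot v .
\]
We regard $K^k(s)$ as a subset of $[0,1]^d$.

\emph{Types.} For a tame node $j$ that is not a leaf and $s\in\Sigma^{\anc j}$, define the \emph{type} $\tau^j(s)$ by induction on $g(j)$. It has one entry for each child $k$. If $k$ is a leaf, the entry is the class of $K^k(s)$ in Lemma~\ref{lem:convex}(i). Otherwise, it is the set $\{\tau^k(s,\sigma):\sigma\in\Sigma^k\}$. These definitions make sense because $\sanc k=\anc j$.

A leaf child contributes at most $e^P$ possible entries. Any other child with $N$ types contributes at most $2^N$. Since $(\exp^{(g)}u)^n\le\exp^{(g)}(nu)$ for $g,u\ge1$, induction shows that $j$ has at most $\exp^{(g(j))}(n^{g(j)}P)$ types.

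\emph{Representatives.} We define statistics $z^j$ and new continuations $\hat s^j$, treating ancestors first. A wild node keeps its history as its statistic and sets $\hat s^j=s^j$. A tame node that is not a leaf sets $z^j=\tau^j(s^{\anc j})$. It takes $\hat s^j$ to be the first element of $\Sigma^j$, in a fixed order, such that
\begin{equation}\label{eq:rep}
\tau^j(\hat s^{\sanc j},\hat s^j)=z^j .
\end{equation}
Such an element exists. If all strict ancestors of $j$ are wild, then $s^j$ is one. Otherwise $j$ is a child of a tame node $i$, and $\sanc j=\anc i$. By \eqref{eq:rep} at $i$, the profiles $s^{\anc i}$ and $\hat s^{\anc i}$ have the same type. Hence $j$ can attain the same types against both.

For a leaf $k$, Lemma~\ref{lem:convex}(ii) applied to $K^k(\hat s^{\sanc k})$ gives a list of at most $P$ continuations, determined by $\hat s^{\sanc k}$. Let $\beta$ be the conditional distribution of $x_t$ given $s^{\anc k}$ under $f$. Let $\hat s^k$ minimize $\beta\cdot R^k(\cdot,\hat s^{\sanc k},\sigma)$ over $\sigma$ in the list, and let $z^k$ be its index.

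At every node, $\hat s^j$ is a function of $z^{\anc j}$. So the profile $f'$ that follows $f$ until time $t$ and $\hat s$ afterward uses these statistics.

\emph{Cost.} For a leaf $k$, the sets $K^k(s^{\sanc k})$ and $K^k(\hat s^{\sanc k})$ lie in the same class. This follows from \eqref{eq:rep} if $k$ is a child of a tame node, and the sets are equal otherwise. Since $\hat s^{\anc k}$ is a function of $s^{\anc k}$,
\[
\ee R^k(x_t,\hat s^{\anc k})
=\ee\bigl[\beta\cdot R^k(\cdot,\hat s^{\anc k})\bigr]
\le\ee\,\varphi^k_{\hat s^{\sanc k}}(\beta)+\delta
\le\ee\,\varphi^k_{s^{\sanc k}}(\beta)+2\delta
\le\ee R^k(x_t,s^{\anc k})+2\delta .
\]
Summing over the leaves completes the proof.
\end{proof}

Theorem~\ref{thm:agg}(a) follows by taking $f$ optimal and $\delta=\varepsilon/(2n)$.

\subsection{Paths: proof of Theorem~\ref{thm:agg}(b)}\label{sec:paths}

In all the constructions below, alphabets that are not mentioned have one element.

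\begin{lem}\label{lem:path}
Let $h\ge1$ and $d\ge2$, and let $v_h\to\dots\to v_0$ be distinct nodes. Let $m_1,\dots,m_h$ be positive integers with $m_l\le\exp(m_{l-1}/8)$ for $l\ge2$, and put $L=m_1\cdots m_h$. There is a test with horizon $2L+1$ and $|X_{L+1}|=d$ in which every profile that uses statistics at time $L+1$ with $N_{v_h}\le2^{L/2}$ has cost at least
\[
\cost^*+\kappa\,m_1^{-2/(d-1)} .
\]
The constant $\kappa>0$ and a bound on the alphabet sizes depend only on $h$ and $d$.
\end{lem}

\begin{proof}
\emph{Positions and labels.} A \emph{position} is a tuple $i=(i_h,\dots,i_1)$ with $i_l\in[m_l]$. Order the $L$ positions lexicographically. An \emph{$l$-interval} is a maximal set of positions with the same $(i_h,\dots,i_l)$. The only $(h+1)$-interval is the set of all positions.

For $l\ge2$, choose a code $C_l:[m_l]\to\{0,1\}^{m_{l-1}}$ whose words differ pairwise in at least a quarter of their coordinates. Greedy selection succeeds, because by Hoeffding's inequality a Hamming ball of radius $m/4$ contains at most a fraction $\exp(-m/8)$ of $\{0,1\}^m$. Define the \emph{label} of a position $i$ and a bit $w$ by
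\[
\Lambda(i,w)=\bigl(i_1,\;w,\;C_2(i_2)_{i_1},\;\dots,\;C_h(i_h)_{i_{h-1}}\bigr)\in[m_1]\times\{0,1\}^h .
\]
Using a grid, assign to the labels $\lambda$ points $\mu_\lambda\in\Delta_d$ at pairwise distance at least $\rho=c_d(2^hm_1)^{-1/(d-1)}$, where $c_d>0$ depends only on $d$.

\emph{Writing phase.} Identify the times $1,\dots,L$ with the positions. The state of $v_h$ at position $i$ is an independent uniform bit $Z_i$. For each $l\in[h]$, subsystem $v_{l-1}$ \emph{marks} one $l$-interval inside every $(l+1)$-interval, uniformly and independently. A time-varying Markov chain with three states (not yet marked, marked now, already marked) does this. Each node observes its own bits or marks.

Exactly one position $I$ is marked at all levels. Node $v_0$ has an additional state component that nobody observes. At position $I$, this component draws $\xi\in[d]$ from $\mu_\lambda$, where $\lambda=\Lambda(I,Z_I)$, and stores it. The position is the current time, so a time-varying kernel can make this draw without storing $I$. At time $L+1$ the global state consists of $\xi$ alone.

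\emph{Reading phase.} Identify the times $L+1,\dots,2L$ with the positions. There are no observations, and each of $v_h,\dots,v_0$ plays a bit at each position. Let $Z'$ be the string played by $v_h$. The other nodes select a position $I'$, starting with its most significant coordinate. Inside the selected $(l+1)$-interval, the selected $l$-interval is the first at whose initial position $v_{l-1}$ plays 1, or the last if there is none. The hidden component tracks this selection with three states per level.

At position $I'$, let $\lambda'=\Lambda(I',Z'_{I'})$. The hidden component draws a bit that equals 1 with probability $\frac12\|\mu_{\lambda'}-\mathbf 1_\xi\|^2$, where $\mathbf 1_\xi$ is the $\xi$-th unit vector. This bit is the terminal cost.

\emph{The cost.} Given all observations, $\xi$ has distribution $\mu_\lambda$. Therefore
\[
\cost(f)=\tfrac12\ee\bigl(1-\|\mu_\lambda\|^2\bigr)+\tfrac12\ee\|\mu_{\lambda'}-\mu_\lambda\|^2 .
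\]
The first term does not depend on $f$. The second vanishes if every node repeats its own bits or marks. So $\cost^*$ equals the first term, $\cost^*\le1/2$, and
\begin{equation}\label{eq:excess}
\cost(f)-\cost^*\ge\tfrac12\rho^2\,\prob(\lambda'\ne\lambda).
\end{equation}

\emph{A wrong position changes the label.} Let $\mathcal F_l$ be the $\sigma$-field generated by the observations of $v_h,\dots,v_{l-1}$. For $k\ge l$, both $I_k$ and $I'_k$ are $\mathcal F_l$-measurable. For $l\ge2$, the coordinate $I_{l-1}$ is uniform given $\mathcal F_l$. Define the event
\[
D_l=\{I'_l\ne I_l\}\;\cup\;\bigcup_{k>l}\bigl\{C_k(I'_k)_{I'_{k-1}}\ne C_k(I_k)_{I_{k-1}}\bigr\}\in\mathcal F_l .
\]
We claim that $\prob(D_{l-1}\mid\mathcal F_l)\ge1/4$ on $D_l$. If one of the events indexed by $k>l$ occurs, then $D_{l-1}$ occurs. If $I'_l\ne I_l$, then with conditional probability at least $1/4$ the words $C_l(I'_l)$ and $C_l(I_l)$ differ at coordinate $I_{l-1}$. In that case either $I'_{l-1}\ne I_{l-1}$, or the event indexed by $k=l$ occurs. This proves the claim.

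Since $D_1\subseteq\{\lambda'\ne\lambda\}$, we get $\prob(I'_l\ne I_l)\le4^{l-1}\prob(\lambda'\ne\lambda)$. The labels also differ if $I'=I$ and $Z'_I\ne Z_I$. A union bound gives
\begin{equation}\label{eq:sound}
\theta:=\prob(Z'_I\ne Z_I)\le4^h\,\prob(\lambda'\ne\lambda).
\end{equation}

\emph{A small statistic causes errors.} The strict ancestors of $v_h$ observe nothing, so $Z'$ takes at most $N_{v_h}\le2^{L/2}$ values. The position $I$ is uniform and independent of $(Z,Z')$. Let $H$ denote entropy in bits and $H_2$ the binary entropy function. Then
\[
L/2\le H(Z\mid Z')\le\sum_iH_2\bigl(\prob(Z'_i\ne Z_i)\bigr)\le L\,H_2(\theta).
\]
Hence $\theta\ge1/10$. With \eqref{eq:excess} and \eqref{eq:sound}, this gives $\cost(f)-\cost^*\ge\rho^24^{-h}/20$.
\end{proof}

We now prove Theorem~\ref{thm:agg}(b). Suppose $h=g(j)\ge1$, and take a path of length $h$ from $v_h=j$. Put $m_1=\lfloor(\kappa/2\varepsilon)^{(d-1)/2}\rfloor$ and $m_l=\lfloor\exp(m_{l-1}/8)\rfloor$. By Lemma~\ref{lem:path}, $\varepsilon$-sufficient statistics have $N_j>2^{L/2}$. For small $\varepsilon$, induction gives $m_l/16\ge\exp^{(l-1)}(m_1/16)$. Thus
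\[
N_j>2^{m_h/2}\ge\exp^{(h)}(m_1/16),
\]
as required.

If $g(j)=0$, use the construction with $h=1$ and $v_0=j$, deleting $v_1$ and setting $Z=Z'=0$. Then $I'$ takes at most $N_j$ values. If $N_j\le m_1/2$, then $\prob(\lambda'\ne\lambda)\ge1/2$, and \eqref{eq:excess} gives a loss of at least $\rho^2/4$. This exceeds $\varepsilon$ when $m_1$ is a small enough multiple of $\varepsilon^{-(d-1)/2}$. \qed

\subsection{Wild nodes: proof of Theorem~\ref{thm:agg}(c)}\label{sec:wild}

By Lemma~\ref{lem:graph}, there are co-parents $a,b$ such that either $a=j$, or both are strict descendants of $j$. Let $k$ be a common descendant of $a$ and $b$, and let $L=t-1$.

At times $1,\dots,L$, the states of $a$ and $b$ are the bits of independent uniform strings $A$ and $B$. If $a\ne j$, the states of $j$ are the bits of a third such string $Z$. Each of these nodes observes its own string. Node $k$ accumulates the four right-hand sides of \eqref{eq:four}, using one extra bit for the previous symbol of $A$. At time $t$, the global state consists of the four sums.

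During the next $L$ steps there are no observations, and $a$, $b$ and $j$ play strings $\alpha$, $\beta$ and $Z'$. If $a=j$, we set $Z=Z'=0$ instead. Node $k$ adds the four left-hand sides of \eqref{eq:four} to its sums. The terminal cost is zero if all four results vanish, and one otherwise. Repeating the observed strings gives $\cost^*=0$.

Consider a profile of cost at most $1/100$ that uses statistics at time $t$. Since $a$ and $b$ are incomparable, once $Z$ is fixed the string $\alpha$ is a function of $A$ and the string $\beta$ is a function of $B$.

If $a=j$, Lemma~\ref{lem:rigid} shows that $\alpha$ takes more than $2^{L-1}$ values. If $a\ne j$, Markov's inequality shows that the conditional cost is at most $1/40$ for at least $3/5$ of the strings $Z$. For these strings, Lemma~\ref{lem:rigid} gives $Z'=Z$. In both cases node $j$ plays more than $2^{L-1}$ different strings. Its strict ancestors observe nothing, so $N_j>2^{L-1}=2^{t-2}$. \qed

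\subsection{Recursive updating: proof of Theorem~\ref{thm:rec}}\label{sec:recproof}

\emph{Part (a).} Split the horizon into at most $K$ blocks of length at most $\lceil T/K\rceil$. Start from an optimal profile, and apply Lemma~\ref{lem:agg} at the block boundaries in increasing order, with $\delta=\varepsilon/(2nK)$. The final profile is $\varepsilon$-optimal.

To implement it, node $j$ stores its statistic from the last boundary and its own observations since then. The memories of $\anc j$ determine its action. Together with the last observations of the block, they also determine the continuations $s^{\anc j}$ at the next boundary, and hence the next statistic. Therefore
\[
M\le\lceil T/K\rceil\lceil\log_2q\rceil
+\Bigl\lceil\log_2\exp^{(h)}\bigl(C_1(2nK/\varepsilon)^{(d-1)/2}\bigr)\Bigr\rceil .
\]
For $h=0$, take $K=T$. For $h\ge1$, take $K=\lceil(\log^{(h-1)}T)^{1/d}\rceil$. The argument of $\exp^{(h)}$ is then $O((\log^{(h-1)}T)^{1/2})$, so the second term is $O(\sqrt T)$ and the first term gives the stated bound.

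\emph{Part (b).} Apply Lemma~\ref{lem:path} with $d=2$, and then Lemma~\ref{lem:amp} with $a=\kappa m_1^{-2}$. We obtain a system with no $\varepsilon$-optimal $\lfloor L/2\rfloor$-bit controller. Its horizon is at most $4LR$, where
\[
R=\exp\bigl(C'\kappa^{-1/r}m_1^{2/r}\bigr),
\]
and its alphabet sizes are bounded in terms of $h$, $r$ and $\varepsilon$. So $M\ge L/2$ whenever $4LR\le T$ and $q$ is large enough.

For $h=1$, take $r>2/\gamma$ and $L=m_1=2\lceil(\log T)^{1/\gamma}\rceil$. Then $4LR=T^{o(1)}$, which gives the claim.

For $h\ge2$, take $r>\max\{2,2/\gamma\}$. Put $m_{h-1}=\lceil8\log T\rceil$, and $m_{l-1}=\lceil8\log m_l\rceil$ for $2\le l<h$. Then $m_1=O(\log^{(h-1)}T)$ and $Rm_1\cdots m_{h-1}=T^{o(1)}$. Finally, put
\[
m_h=\lfloor T/(4Rm_1\cdots m_{h-1})\rfloor .
\]
For large $T$ the hypotheses of Lemma~\ref{lem:path} hold, and $T/(8R)\le L\le T/(4R)$. Hence $M\ge T/(16R)$, and $16R\le\exp((\log^{(h-1)}T)^\gamma)$ for large $T$.

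\emph{Part (c).} Storing all observations takes $O(T)$ bits. Conversely, $G$ has a wild node. The system of Section~\ref{sec:wild} is a test with horizon $2L+1$ in which every $(L-1)$-bit controller loses at least $1/100$. Lemma~\ref{lem:amp} with $r=1$ raises this loss above $\varepsilon$ while multiplying the horizon by a constant. \qed

\section{Proof modification under state feedback}\label{sec:state}

Say that a system has \emph{state feedback} if $y^j_t$ determines $x^j_{t+1}$ for all $j$ and $t$. For LQG systems with independent noises, state feedback gives finite-dimensional controllers on every DAG~\cite{SP}. For finite systems, it removes exactly one generation.

\begin{thm}\label{thm:state}
Restrict attention to systems with state feedback.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:agg}(a) holds with $N_j\le d$ at leaves and $N_j\le\exp^{(g(j)-1)}(C\varepsilon^{-nd})$ at the other tame nodes. For $g(j)\ge1$, part (b) holds with $g(j)-1$ in place of $g(j)$. Part (c) is unchanged.
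\item[(ii)] Theorem~\ref{thm:rec} holds with $\max\{h-1,0\}$ in place of $h$, and with the exponent $1/(2nd)$ in place of $1/d$.
\end{enumerate}
\end{thm}

\begin{proof}
In Lemma~\ref{lem:agg}, let a leaf $k$ use $z^k=x^{\anc k}_t$, which is determined by its latest observations. Since $R^k(x,\cdot)$ depends on $x$ only through $x^{\anc k}$, the leaf can play a minimizer of $R^k(x_t,\hat s^{\sanc k},\cdot)$. In the definition of types, replace the class of $K^k(s)$ by the vector
\[
\bigl(\lfloor\delta^{-1}\min_\sigma R^k(x,s,\sigma)\rfloor\bigr)_{x\in X_t}.
\]
Each leaf now loses at most $\delta$. A node of generation one has at most $(2/\delta)^{nd}$ types, and each further generation adds one exponential. This proves the upper bound in (i). The upper bound in (ii) follows as in Section~\ref{sec:recproof}, with the exponent $1/(2nd)$ in the choice of $K$.

For the lower bounds, move the hidden component in Section~\ref{sec:paths} to a strict descendant of $v_0$. This node has no action, and neither do its descendants, so it may observe its state without changing the analysis. All other states are already observed. The same applies to node $k$ in Section~\ref{sec:wild}, and to the state added to these nodes by Lemma~\ref{lem:amp}.
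\end{proof}

In particular, under state feedback, logarithmic memory suffices for all alphabets exactly on forests of height at most one. These are the disjoint unions of the broadcast graphs of~\cite{WL}.

\section{Concluding remarks}\label{sec:conc}

For finite time-varying systems, two features of the graph govern the worst-case size of an approximate sufficient statistic. Co-parents decide whether the size is bounded, and the generation decides how many exponentials it contains. Neither feature obstructs the finite-dimensional statistics of the LQG problem on a multitree, so that theorem depends on its LQG assumptions as much as on its graph.

Theorem~\ref{thm:agg} is sharp up to the constants inside the tower. Theorem~\ref{thm:rec} separates all heights, but its upper and lower bounds for forests do not match. The widest gap is at height one, where we do not know whether polylogarithmic memory suffices. Our lower bounds also use time-varying kernels and a state that retains information for a long time. They do not rule out short memory under time invariance or mixing assumptions.

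\appendix

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Let $\eta=1/40$. For $w,v\in\FF^L$, define $D(w,v)=\prob(w\cdot\beta(B)\ne v\cdot B)$. A union bound gives
\begin{equation}\label{eq:sub}
D(w+w',v+v')\le D(w,v)+D(w',v').
\end{equation}
Distinct linear functions disagree on half of their arguments, so
\begin{equation}\label{eq:sep}
D(w,v)+D(w,v')\ge1/2\qquad\text{for }v\ne v'.
\end{equation}

Call $v$ \emph{good} if, given $A=v$, the system \eqref{eq:four} fails with probability at most $3\eta$. At least two thirds of all vectors are good. Any translate of the good set therefore meets the good set, so every vector is a sum of two good vectors. By the first equation of \eqref{eq:four} and by \eqref{eq:sub}, we can choose for each $v$ a vector $Q(v)$ with $D(Q(v),v)\le6\eta$. Since $12\eta<1/2$, inequality \eqref{eq:sep} shows that $Q$ is injective, and hence bijective. It follows that
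\begin{equation}\label{eq:unique}
D(w,v)\le12\eta\quad\Longrightarrow\quad w=Q(v).
\end{equation}
Indeed, $w=Q(v')$ for some $v'$, and $18\eta<1/2$ forces $v'=v$ in \eqref{eq:sep}.

By \eqref{eq:sub} and \eqref{eq:unique}, the map $Q$ is linear. For good $v$, the first two equations of \eqref{eq:four} and \eqref{eq:unique} give $\alpha(v)=Qv$ and $S\alpha(v)=QSv$. The good vectors span $\FF^L$, so $SQ=QS$. The last two equations give $Qe=e$ and $QZ=Z'$. Thus $Q$ fixes the basis $e,Se,\dots,S^{L-1}e$ and is the identity. Both conclusions follow. \qed

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Call a run of the test a \emph{success} if its cost is zero. Put $p=1-\cost^*\ge1/2$ and $p'=p-a$. The new system performs many runs in succession, spending one step after each to record the outcome and restore the initial state. The node that carries the cost evaluates a monotone Boolean function $\Phi$ of the outcomes. The new terminal cost is $1-\Phi$. Let $\phi(u)$ be the probability that $\Phi=1$ when the runs succeed independently with probability $u$.

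An unrestricted profile achieves $\prob(\Phi=1)=\phi(p)$. For a $b$-bit controller, condition on everything before a given run. The memories are then fixed, and during the run the controller is a $b$-bit controller for the test. The conditional probability of success is therefore at most $p'$. Replace the outcomes, from last to first, by independent bits with success probability $p'$. By monotonicity, no replacement decreases $\prob(\Phi=1)$. So $\prob(\Phi=1)\le\phi(p')$, and it suffices to arrange that $\phi(p)-\phi(p')>\varepsilon$.

Let $m=\lceil9a^{-1/r}\rceil\ge9$. Given success probabilities $u'<u$ with $u\ge1/4$, put $s=u^m$ and $W=\lfloor1/s\rfloor$. Consider the OR of $W$ disjoint ANDs, each with $m$ inputs. It has at most $m4^m\le8^m$ inputs, and it transforms a success probability $v$ into $\psi(v)=1-(1-v^m)^W$. We have $Ws\ge1/2$ and $(1-s)^{W-1}\ge\exp(-1)$. Hence $\psi(u)\ge1-\exp(-1/2)>1/4$, and the mean value theorem gives
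\[
\psi(u)-\psi(u')\ge W(1-s)^{W-1}\bigl(u^m-(u')^m\bigr)
\ge\frac{1-\exp(-m(u-u'))}{2\exp(1)}
\ge\frac19\min\{1,\,m(u-u')\}.
\]
Starting from $(p,p')$, compose $r$ such layers. The resulting gap is at least $\min\{1/9,(m/9)^ra\}=1/9$.

Finally, take $n_0$ copies of this formula and compare the fraction that succeed with the midpoint of the two success probabilities. By Chebyshev's inequality, the gap exceeds $\varepsilon$ for some $n_0$ that depends only on $\varepsilon$.

The number of runs is at most $n_08^{mr}\le\exp(C'a^{-1/r})$. Since the kernels may depend on time, evaluating $\Phi$ as the outcomes arrive requires only two bits per layer and a counter up to $n_0$. \qed

\end{document}
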